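\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Gs}{\mathbb{G}}
\newcommand{\Us}{\mathbb{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Barrier-Penalized Optimal Stabilization Is Almost Globally Safe and Smooth at Almost Every Constraint Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe adaptive dynamic programming often adds a barrier to the running cost, assumes that the value function is differentiable, and argues that it diverges at the constraint boundary. For the logarithmic barrier, both premises can fail. This paper recovers the intended conclusions at almost every constraint level, for smooth control-affine plants with saturated inputs and bounded constraint sets. No convexity, relative degree, inward-pointing condition or constraint qualification is required. First, for the disturbance-free problem with a stabilizable linearization, the value function is a smooth solution of the Hamilton-Jacobi-Bellman equation on an open set that contains almost every state that can be steered safely to the origin. The optimal feedback keeps this set invariant and drives it to the origin. For linear plants with convex data, no level and no state is exceptional. Second, under bounded random disturbances, a policy that minimizes the expected or exponential cost within an arbitrary policy class almost surely stays away from the boundary, again at almost every level. Third, among concave distortion risk criteria, this guarantee holds for all plants if and only if the barrier is nonintegrable or the criterion gives weight to the best outcomes. In particular, with the logarithmic barrier it fails for conditional value at risk and for the worst-case cost.
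\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} dynamic programming (ADP) approximates the value function of an optimal control problem by a critic and obtains a feedback from its gradient. Input limits fit this scheme through a nonquadratic input penalty \cite{abu}. For state constraints, Li, Liu, Zhou, Buss and Liu \cite{li} proposed a risk-sensitive state penalty, that is, a running cost that tends to infinity at the boundary, and implemented it by a logarithm. Their safety argument is that a violation would make the value function infinite.

A logarithm is integrable, however. A trajectory can reach the boundary and return at finite cost, and the value function can be bounded on the entire safe set (Section~\ref{ex1}). The value function also need not be differentiable, so the feedback formula need not make sense. Thus two questions arise before any learning takes place. Is the optimal policy safe? Is there a smooth function for the critic to approximate?

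\subsection{Prior and related works}
\emph{Penalties in safe learning:}
Barrier terms in the running cost are also used in \cite{marvi,cohen20}. The differentiability assumed there was questioned in \cite{mahmud,cohen23}, and \cite{cohen23} enforces safety by a separate controller. Massiani \emph{et al.} \cite{massiani} prove that a large penalty charged at failure makes optimal policies safe when the time to failure is uniformly bounded, a hypothesis that, as they note, calls for non-Lipschitz dynamics. Meng and Liu \cite{meng} characterize a maximal control Lyapunov-barrier function as a viscosity solution of a Zubov-type equation.

\emph{Interior point methods:}
The closest safety result is due to Malisani \cite{malisani}. For finite-horizon deterministic problems, he proves that minimizers of the logarithmically penalized cost are strictly interior. His hypotheses include Robinson's constraint qualification and approximability of optimal trajectories by interior ones. We borrow his observation that the \emph{derivative} of a barrier is not integrable along a Lipschitz trajectory that touches the boundary. In place of those hypotheses we use the almost-everywhere differentiability of a monotone optimal value. This device is familiar from Clarke's generic calmness \cite{clarke} and Struwe's monotonicity trick \cite{struwe}.

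\emph{Smoothness of the value function:}
Smoothness near a stabilizable equilibrium is classical \cite{lukes,schaft}. Without state constraints, value functions are typically semiconcave \cite{cs}, and Cannarsa and Frankowska \cite{cf} showed for strictly convex Hamiltonians that one proximal subgradient forces local smoothness. We prove a version of their principle for our Hamiltonian, which may be degenerate. Barilari and Boarotto \cite{bb} obtain an open dense set of smooth points for control-affine problems with fixed endpoints and no state constraints. Kunisch and V\'asquez-Varas \cite{kv} construct smooth approximate feedback laws from H\"older or semiconcave value functions, given a Lyapunov-type function that confines the trajectories. In our setting, neither confinement nor continuity is known beforehand.

\subsection{Contribution}
We consider smooth control-affine plants and embed the constraint in a family of bounded sets $\{h<c\}$. Safety then comes from the slope of the optimal cost with respect to the level $c$. If an optimal trajectory touches the boundary, this slope is infinite, and a monotone function has infinite slope only on a null set. Three results follow.

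First, for the disturbance-free problem with a stabilizable linearization and for almost every $c$, the Hamilton-Jacobi-Bellman (HJB) equation is solved classically by the value function on an open invariant set of full measure in the largest safely stabilizable set (Theorem~\ref{thm3}). Hence, up to a null set, no controller safely stabilizes more states than the smooth optimal feedback. The theorem also covers the auxiliary system with pseudo controls used in \cite{li}.

Second, under bounded random disturbances, we bound the probability that a near-optimal policy approaches the boundary (Theorem~\ref{thm1}). The policy class is arbitrary and may be generated by a critic of fixed size.

Third, we determine exactly which pairs of a barrier and a concave distortion criterion are safe at almost every level (Theorem~\ref{thm2}). With an integrable barrier, the risk-neutral criterion is safe and the worst-case criterion is not.

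These results concern the solution that a learning scheme aims at. We do not prove convergence of a weight update law.

Section~\ref{sec2} states the two control problems. Section~\ref{sec3} treats safety under disturbances, and Section~\ref{sec4} treats the HJB equation. Section~\ref{sec5} shows by examples that the exceptions in the theorems are necessary. Section~\ref{sec6} concludes.

\emph{Notations:} Smooth means $C^\infty$, $\|\cdot\|$ is the Euclidean norm, and $\nabla$ is the gradient in $x$. For states, levels and times, ``almost every'' refers to Lebesgue measure. The indicator of a set $E$ is $\mathbf{1}_E$. The constant $C$ may change from line to line.

\section{Problem formulation}\label{sec2}
\subsection{Plant and constraints}
The plant is
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u+k(x)d,\quad u\in\Us=[-\beta,\beta]^m,
\end{equation}
with state $x\in\R^n$ and disturbance $d$. Given functions $h_1,\dots,h_{n_c}$, put $h=\max_i h_i$ and, for a level $c>0$,
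\[
\X_c=\{x:h(x)<c\},\qquad \K_c=\{x:h(x)\le c\}.
\]
\begin{assumption}\label{a1}
The functions $f,g,k,h_i$ are smooth, $f(0)=0$, $h_i\ge0$, $h_i(0)=0$, and $h(x)\to\infty$ as $\|x\|\to\infty$.
\end{assumption}
This assumption is in force throughout. It allows the boxes and discs of \cite{li}, as well as nonconvex sets with obstacles. The \emph{peak} of a trajectory is $\bar s_c=\sup_{t\ge0}h(x(t))/c$. The trajectory is \emph{strictly safe} if $\bar s_c<1$.

\subsection{Input and state penalty terms}
As in \cite{abu,li}, the input penalty is
\[
\cW(u)=\sum_{j=1}^m2\beta R_j\int_0^{u_j}\tanh^{-1}(\vartheta/\beta)\,d\vartheta,
\]
where $R=\operatorname{diag}(R_1,\dots,R_m)$ is positive definite. It is nonnegative, finite, continuous and strictly convex on $\Us$.
\begin{definition}
A \emph{penalty} is a continuous nondecreasing function $S:[0,\infty)\to[0,\infty]$ that is finite on $[0,1)$ and has $S(0)=0$. It is a \emph{barrier} if it is smooth on $[0,1)$ and $S(1)=\infty$. A barrier is \emph{integrable} if $\int_0^1S(s)\,ds<\infty$.
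\end{definition}
The main example is the integrable barrier $S(s)=-\log(1-s)$. The state cost is
\begin{equation}\label{statecost}
\cL_c(x)=\ell(x)+\sum_{i=1}^{n_c}\kappa_i(x)\,S\big(h_i(x)/c\big).
\end{equation}
Here $\ell$ and $\kappa_i$ are smooth and independent of $c$, with $\ell(0)=0$, $\ell(x)\ge q\|x\|^2$ and $\kappa_i\ge\kappa$ for some $q,\kappa>0$. Thus smooth weights replace the distance-based weights of \cite{li}. The weights may be arbitrarily small. Note that $\cL_c$ is nonincreasing in $c$.

\subsection{Risk-sensitive control problem}
Let $w:[0,1]\to[0,1]$ be concave and nondecreasing with $w(0)=0$ and $w(1)=1$, and let $\theta\ge0$. A random cost $Z\ge0$ is evaluated by the distortion criterion
\begin{equation}\label{risk}
\cR(Z)=\int_0^\infty w\big(\Pr\{Z>z\}\big)\,e^{\theta z}\,dz.
\end{equation}
The choice $w(p)=p$ gives the expected cost for $\theta=0$ and the exponential cost for $\theta>0$. For $\theta=0$, the choice $w(p)=\min\{p/p_0,1\}$ with $0<p_0<1$ gives conditional value at risk (CVaR), and $w=\mathbf 1_{(0,1]}$ gives the essential worst case. We call $w$ \emph{strict} if $w(p)<1$ for all $p<1$. This means that the best outcomes are not ignored.

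\begin{problem}[RSCP]\label{p1}
Fix $x_0$, a probability space, a continuous bound $d_M$, and a set $\Pi$ of policies, all independent of $c$. Each $\pi\in\Pi$ generates measurable processes $(x,u,d)$ that satisfy \eqref{plant} on $[0,\infty)$ with $x(0)=x_0$ and $\|d\|\le d_M(x)$. Minimize $\cR(Z_c^\pi)$ over $\Pi$, where
\[
Z_c^\pi=\int_0^\infty\big(\cL_c(x)+\cW(u)\big)\,dt .
\]
\end{problem}
The infimum is denoted by $J^*(c)$. A policy is \emph{$\varepsilon$-optimal} if $\cR(Z_c^\pi)\le J^*(c)+\varepsilon$.

\subsection{Optimal control problem and HJB equation}
Following \cite{lin,li}, consider also the auxiliary system
\begin{equation}\label{aux}
\dot x=f(x)+g(x)u+\bar k(x)v,
\end{equation}
where $v$ is an unconstrained pseudo control and $\bar k$ is any smooth matrix function. In \cite{li}, $\bar k$ is the unmatched part of $k$. The choice $\bar k=0$ gives the disturbance-free plant. The choice $g=0$ gives the usual unsaturated problem with quadratic input cost.

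\begin{problem}[OCP]\label{p2}
Given $\rho>0$ and $x(0)=x$, minimize $\int_0^\infty r_c\,dt$ subject to \eqref{aux}, over measurable $u(t)\in\Us$ and $v\in L^2$, where
\[
r_c=\cL_c(x)+\cW(u)+\rho\|v\|^2 .
\]
\end{problem}
The infimum is denoted by $V^*(x,c)\in[0,\infty]$. For a costate $\lambda$, the expression $r_c+\lambda^\top(f+gu+\bar kv)$ has the unique minimizer
\begin{equation}\label{munu}
\begin{aligned}
u&=\mu(x,\lambda)=-\beta\tanh\Big(\frac{R^{-1}g(x)^\top\lambda}{2\beta}\Big),\\
v&=\nu(x,\lambda)=-\frac{\bar k(x)^\top\lambda}{2\rho}.
\end{aligned}
\end{equation}
With $g_j$ the $j$th column of $g$, the minimum is
\begin{multline*}
H_c(x,\lambda)=\cL_c(x)+\lambda^\top f-\frac{\|\bar k^\top\lambda\|^2}{4\rho}\\
-2\beta^2\sum_{j=1}^mR_j\log\cosh\frac{g_j^\top\lambda}{2\beta R_j}.
\end{multline*}
For a barrier $S$, this function is smooth on $\X_c\times\R^n$. The HJB equation is $H_c(x,\nabla V^*)=0$.

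\section{Constraint satisfaction for the RSCP}\label{sec3}
\subsection{Mechanism of the state penalty}
A trajectory that comes close to the boundary need not be expensive, but its cost drops quickly when the level is raised.

\begin{lemma}\label{lem}
Let $S$ be a penalty and let $x(\cdot)$ be continuous with $x(0)\in\X_c$. Suppose that every $h_i(x(t))$ is $M$-Lipschitz in $t$ until $x$ first leaves $\X_c$. Put $s_0=\max\{1/2,h(x(0))/c\}$. If $\bar s_c\ge\sigma$ for some $\sigma\in(s_0,1]$, then for all $\eta>0$,
\begin{multline}\label{gain}
\int_0^\infty\cL_c(x)\,dt\ge\int_0^\infty\cL_{ce^\eta}(x)\,dt\\
+\frac{\kappa c\,\eta}{2M}\big[S(\sigma e^{-\eta})-S(s_0)\big].
\end{multline}
\end{lemma}
\begin{proof}
Fix $\sigma'\in(s_0,\sigma)$. Let $t_1$ be the first time at which $h(x)=c\sigma'$, choose $i$ with $h_i(x(t_1))=c\sigma'$, and put $s(t)=h_i(x(t))/c$. Let $t_0$ be the last time before $t_1$ at which $s=s_0$. On $[t_0,t_1]$ we have $s\ge1/2$, so $\dot s/s\le2M/c$. With $\phi(s)=S(s)-S(se^{-\eta})\ge0$,
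\begin{align*}
\frac{2M}{c}\int_{t_0}^{t_1}\phi(s(t))\,dt
&\ge\int_{s_0}^{\sigma'}\phi(s)\frac{ds}{s}\\
&=\int_{\sigma'e^{-\eta}}^{\sigma'}S(s)\frac{ds}{s}-\int_{s_0e^{-\eta}}^{s_0}S(s)\frac{ds}{s}\\
&\ge\eta\big[S(\sigma'e^{-\eta})-S(s_0)\big].
\end{align*}
Moreover, $\cL_c\ge\cL_{ce^\eta}+\kappa\phi(s(t))$ on $[t_0,t_1]$, and $\cL_c\ge\cL_{ce^\eta}$ at all other times. Integrate and let $\sigma'\uparrow\sigma$.
\end{proof}

\subsection{Optimal and near-optimal policies}
Let $M_c>0$ bound $|\nabla h_i^\top(f+gu+kd)|$ for all $i$, $x\in\K_c$, $u\in\Us$ and $\|d\|\le d_M(x)$. Define
\[
\psi(0)=0,\qquad\psi(p)=1-\lim_{y\downarrow1-p}w(y)\quad(0<p\le1).
\]
This function is nondecreasing, and it is positive on $(0,1]$ when $w$ is strict. For the expected and exponential costs, $\psi(p)=p$.

\begin{theorem}\label{thm1}
Consider Problem~\ref{p1} with a penalty $S$, at a level $c>h(x_0)$ with $J^*(c)<\infty$. Let $s_0=\max\{1/2,h(x_0)/c\}$.

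(i) For $\varepsilon\ge0$, $\eta>0$ and $\sigma\in(s_0,1]$, every $\varepsilon$-optimal policy satisfies
\begin{multline}\label{main1}
\psi\big(\Pr\{\bar s_c\ge\sigma\}\big)\big[S(\sigma e^{-\eta})-S(s_0)\big]\\
\le\frac{2M_c}{\kappa c}\,\frac{J^*(c)-J^*(ce^\eta)+\varepsilon}{\eta}.
\end{multline}

(ii) At almost every such level, $J^*$ has a finite derivative. At these levels every optimal policy satisfies, with $0\cdot\infty=0$,
\begin{equation}\label{main2}
\psi\big(\Pr\{\bar s_c\ge\sigma\}\big)\big[S(\sigma)-S(s_0)\big]\le\frac{2M_c}{\kappa}\Big|\frac{dJ^*}{dc}\Big|.
\end{equation}

(iii) Let $S$ be a barrier and $w$ be strict. At the levels in (ii), every optimal policy is almost surely strictly safe. Moreover, for each $\delta\in(0,1)$ there are $\varepsilon>0$ and $\sigma<1$ such that $\Pr\{\bar s_c\ge\sigma\}<\delta$ for all $\varepsilon$-optimal policies.
\end{theorem}
\begin{proof}
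See Appendix~\ref{appA}.
\end{proof}

\begin{remark}\label{remfinite}
In practice a barrier is often truncated to $\min\{S,\bar S\}$, so that trajectories can cross the boundary at finite cost. Suppose that $c_0>h(x_0)$ and that $J^*(c_0)<\infty$ for the untruncated barrier. The truncated optimal cost has total variation at most $J^*(c_0)$ on $[c_0,c_1]$. For the expected or exponential cost, \eqref{main2} with $\sigma=1$ therefore bounds the violation probability of an optimal policy by a function of $c$ whose integral over $[c_0,c_1]$ is $O(1/\bar S)$.
\end{remark}

\subsection{Characterization of safe risk criteria}
\begin{theorem}\label{thm2}
Fix a barrier $S$ and a criterion \eqref{risk}. The following statements are equivalent.

(a) In every instance of Problem~\ref{p1}, at almost every $c>h(x_0)$ with $J^*(c)<\infty$, all optimal policies are almost surely strictly safe.

(b) The distortion $w$ is strict, or $S$ is not integrable.
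\end{theorem}
\begin{proof}
If $w$ is strict, (a) is Theorem~\ref{thm1}(iii). Suppose that $S$ is not integrable. Concavity gives $w(p)\ge p$, so a policy with finite criterion has $Z_c^\pi<\infty$ almost surely. A trajectory with $\bar s_c\ge1$ has, for each $\sigma'\in(s_0,1)$, a time interval on which some $h_i/c$ rises from $s_0$ to $\sigma'$ at speed at most $M_c/c$. Hence
\begin{equation}\label{height}
\int_0^\infty\cL_c(x)\,dt\ge\frac{\kappa c}{M_c}\int_{s_0}^1S(s)\,ds=\infty,
\end{equation}
and (a) follows. If (b) fails, Section~\ref{ex2} gives a linear plant that violates (a) on an open set of levels and initial states.
\end{proof}

\section{Classical solutions to the OCP}\label{sec4}
\subsection{Smoothness and invariance}
\begin{assumption}\label{a2}
The pair $\big(\frac{\partial f}{\partial x}(0),[\,g(0)\ \ \bar k(0)\,]\big)$ is stabilizable.
\end{assumption}
Let $\A_c$ be the set of states from which some inputs $u(t)\in\Us$ and $v\in L^2_{\rm loc}$ keep the solution of \eqref{aux} in $\X_c$ and steer it asymptotically to the origin. No controller of any kind can safely stabilize \eqref{aux} from outside $\A_c$. The following theorem is the main result.

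\begin{theorem}\label{thm3}
Let $S$ be a barrier and let Assumptions~\ref{a1}--\ref{a2} hold. For every $c>0$ there is an open set $\D_c$, with $0\in\D_c\subseteq\A_c$, that has the following properties.

(i) $V^*(\cdot,c)$ is smooth on $\D_c$ and solves the HJB equation there.

(ii) From each state in $\D_c$, the optimal control is unique and is generated by the smooth feedback
\begin{equation}\label{feedback}
u=\mu(x,\nabla V^*),\qquad v=\nu(x,\nabla V^*).
\end{equation}
The resulting trajectory of \eqref{aux} stays in $\D_c$, is strictly safe, and converges to the origin, which is locally exponentially stable.

(iii) For almost every $c$, the set $\A_c\setminus\D_c$ has measure zero. If $\bar k=0$ and $S$ is not integrable, this holds for every $c$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

A level drawn uniformly from any interval just below the physical limit thus satisfies (iii) with probability one. In the convex case the exceptions disappear.

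\begin{corollary}\label{cor1}
In Theorem~\ref{thm3}, let $f$ be linear, let $g$, $\bar k$ and $\kappa_i$ be constant, and let $\ell$, $h_i$ and $S$ be convex. Then $\D_c=\A_c$ for every $c>0$.
\end{corollary}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}
For such plants, the logarithmic barrier gives a smooth saturated feedback that safely stabilizes all of $\A_c$, whatever the relative degree of the constraints.

\subsection{Value function approximation}
On compact subsets of $\D_c$, the approximation property that ADP normally assumes can now be proved. Let $\Phi(x)$ list the monomials of degrees $2$ to $N$, and apply to \eqref{plant} the single critic policy
\begin{equation}\label{critic}
u=\mu\big(x,\nabla\Phi(x)^\top\hat W(t)\big).
\end{equation}
\begin{corollary}\label{cor2}
In Theorem~\ref{thm3}, let $\bar k=0$ and let $K\subset\D_c$ be compact. There are $N$, $W^*$ and $\delta>0$ with the following property. For all measurable signals with $\|\hat W(t)-W^*\|\le\delta$ and $\|d(t)\|\le\delta\|x(t)\|$, the solutions of \eqref{plant}, \eqref{critic} that start in $K$ stay in a fixed compact subset of $\X_c$ and converge exponentially to the origin.
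\end{corollary}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}
The tolerance $\delta$ depends on $K$. We do not claim that \eqref{feedback} withstands worst-case disturbances of a prescribed size.

\section{Analytical examples}\label{sec5}
In all three examples, $\beta=R_j=\kappa_i=1$ and $\bar k=0$.

\subsection{Example 1: A bounded value function}\label{ex1}
Take $\dot x=u$, $h=\ell=x^2$, $c=1$ and the logarithmic barrier. Moving to the origin at unit speed gives, for all $|x|\le1$,
\[
V^*(x,1)\le\int_0^1\big(s^2+\cW(1)-\log(1-s^2)\big)\,ds<\infty .
\]
So a finite value does not by itself exclude the boundary.

\subsection{Example 2: RSCP with a criterion that is not strict}\label{ex2}
Let $S$ be an integrable barrier and let $w(p_0)=1$ for some $p_0\in(0,1)$. Consider
\[
\dot x_1=u+d_1,\qquad\dot x_2=-x_2+d_2,
\]
with $h_i=x_i^2$ and $\ell=x_1^2+q_2x_2^2$, where $q_2$ is chosen below. Let
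\[
|x_1(0)|<\tfrac14,\quad\tfrac18<x_2(0)<\tfrac14,\quad\gamma:=\sqrt c\in(0.9,1.1),
\]
and put $\alpha=3/2-\gamma\in(0.4,0.6)$. There are two scenarios.
\begin{itemize}
\item Scenario A has probability $1-p_0$. In it, $d_1=5/2$ on $[1,2)$ and $d_1=-5/2$ on $[2,3)$.
\item Scenario B has probability $p_0$. In it, $d_2=1/2$ on $[1,2)$.
\end{itemize}
All other disturbance values are zero. Since $x_2\ge e^{-3}/8$ on $[0,3]$, we have $\|d\|\le20e^3\|x\|$. A policy is a pair of controls, one for each scenario, that agree on $[0,1]$. Write $Z_A$ and $Z_B$ for its two costs. Since $w(p_0)=1$,
\begin{equation}\label{onlyB}
\cR(Z)\ge\int_0^{Z_B}e^{\theta z}dz,\ \text{ with equality if }Z_A\le Z_B .
\end{equation}
In scenario A, every control gives
\begin{equation}\label{spike}
x_1(2)\ge x_1(1)+3/2 .
\end{equation}

Define the \emph{standard reply} to scenario A by $u=-1$ on $[1,2)$, $u=1$ on $[2,3)$ and further until $x_1=0$, and $u=0$ afterwards. If $x_1(1)=-\alpha$, then $x_1$ makes three monotone passes within $[-\alpha,\gamma]$ at speed at least one. Because $S(s^2)\le S(s)$ is integrable on $[0,1]$, the cost due to $x_1$ and $u$ after $t=1$ is at most a constant $C_0$ that does not depend on $c$, $x(0)$ or $q_2$.

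In scenario B, $x_2$ exceeds its value in scenario A by a fixed function $y\not\equiv0$ with $0\le y\le1/2$. In both scenarios $0<x_2<3/4<\gamma$. Choose $q_2$ with $q_2\int_0^\infty y^2dt\ge C_0+1$. Then $Z_A\le Z_B$ for every policy that has $x_1(1)=-\alpha$ and uses the standard reply.

Now take any policy with finite criterion. It has $Z_A<\infty$, so $x_1(2)\le\gamma$ in scenario A, and \eqref{spike} gives $x_1(1)\le-\alpha$. Replace its trajectory $x_1$ in scenario B by $\max\{x_1,-\alpha\}$, which amounts to setting $u=0$ where $x_1\le-\alpha$. Use the same control on $[0,1]$ in scenario A, followed by the standard reply. This does not increase $Z_B$, and it strictly decreases $Z_B$ if $x_1(1)<-\alpha$. By \eqref{onlyB}, the same is true of the criterion. Among the controls with $x_1(1)=-\alpha$, the cost $Z_B$ attains a finite minimum, by the compactness argument in Step~1 of Appendix~\ref{appB}.

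Hence optimal policies exist, and all of them have $x_1(1)=-\alpha$. By \eqref{spike}, \emph{every optimal policy reaches the boundary with probability at least $1-p_0$}. Strictly safe policies are available: steer to $x_1(1)=-\alpha-0.1$, use the standard reply in scenario A, and return to zero in scenario B. This completes the proof of Theorem~\ref{thm2}.

With a truncated barrier $\min\{S,\bar S\}$, the contact becomes a crossing. Indeed, a policy with $x_1(1)\le-\alpha$ is strictly improved by clipping at $-\alpha+\delta$, where $\delta>0$ is so small that the standard reply costs at most $C_0+1$. So any optimal policy leaves $\K_c$ in scenario A, however large $\bar S$ is. This contrasts with Remark~\ref{remfinite}.

\subsection{Example 3: Exceptional levels and states of the OCP}\label{ex3}
Take $\dot x=u\in[-1,1]^2$, $\ell=\|x\|^2$ and the logarithmic barrier. Let $h_1=\chi_1(x_1)\chi_2(x_2)$ with smooth $\chi_j:\R\to[0,1]$. The function $\chi_1$ is supported in $[1/2,3/2]$, equals one only at $1$, and has $\chi_1''(1)<0$. The function $\chi_2$ is supported in $[-2b,2b]$ and equals one on $[-b,b]$, where $b\ge2$. Let $h_2$ vanish for $\|x\|\le3b$ and tend to infinity with $\|x\|$.

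The square $(2,3)\times(-\frac12,\frac12)$ lies in $\A_1$, since one can go around the wall $\{1\}\times[-b,b]$. A strictly safe trajectory from the square to the origin must reach $|x_2|>b$, so it costs at least $\int_{1/2}^bs^2ds$. The straight trajectory through the wall has a cost bounded independently of $b$. For large $b$, therefore, no optimal trajectory from the square is strictly safe, and $c=1$ is an exceptional level.

Exceptional states occur at every $c\le1$. The circle $\|x\|=3b$ lies in $\A_c$ and winds around $(1,0)\notin\X_c$. If it lay in $\D_c$, the closed-loop flow would contract it to the origin within $\X_c$, which is impossible. Thus neither exception in Theorem~\ref{thm3}(iii) can be removed.

\section{Conclusion}\label{sec6}
An integrable barrier need not make the value function infinite at the boundary, but contact makes the optimal cost infinitely sensitive to the constraint level. For smooth disturbance-free plants with a stabilizable linearization, this yields a safe, smooth and optimal feedback on almost all of the safely stabilizable set, at almost every level. Under bounded random disturbances, the safety guarantee for integrable barriers holds exactly for the strict distortion criteria. CVaR and worst-case designs need a nonintegrable barrier to obtain it for all plants.

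\appendices
\section{Proof of Theorem \ref{thm1}}\label{appA}
\begin{proof}
\emph{(i)} Fix an $\varepsilon$-optimal policy. Put $Z=Z_c^\pi$, $Z'=Z_{ce^\eta}^\pi$, $E=\{\bar s_c\ge\sigma\}$ and $p=\Pr(E)$. Let $G$ be the last term of \eqref{gain} with $M=M_c$. Since $J^*$ is nonincreasing, we may assume $G>0$ and $p>0$. Lemma~\ref{lem} gives $Z\ge Z'+G\mathbf 1_E$. Both costs are almost surely finite, because $\cR$ dominates the expectation.

Define $F_1(z)=\Pr(E\cap\{Z'>z\})$ and $F_2(z)=\Pr(\{Z'>z\}\setminus E)$. Then $F_2\le1-p$ and
\[
\Pr\{Z>z\}\ge F_1(z-G)+F_2(z).
\]
Put $\zeta(z)=w(F_1(z)+1-p)$. The increment of a concave function over an interval does not increase when the interval is shifted to the right. Hence
\[
w(\Pr\{Z>z\})-w(\Pr\{Z'>z\})\ge\zeta(z-G)-\zeta(z)\ge0 .
\]
The function $\zeta$ is nonincreasing, equals one for $z<0$, and has a limit at most $1-\psi(p)$ at infinity. Using $e^{\theta z}\ge1$,
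\[
\cR(Z)-\cR(Z')\ge\lim_{y\to\infty}\Big(G-\int_{y-G}^y\zeta(z)\,dz\Big)\ge G\psi(p).
\]
Therefore $J^*(c)+\varepsilon\ge J^*(ce^\eta)+G\psi(p)$, which is \eqref{main1}.

\emph{(ii)} By Lebesgue's theorem, the monotone function $J^*$ has a finite derivative almost everywhere on the interval where it is finite. Put $\varepsilon=0$ in \eqref{main1} and let $\eta\downarrow0$.

\emph{(iii)} For $\sigma=1$, \eqref{main2} forces $\psi(\Pr\{\bar s_c\ge1\})=0$, so $\Pr\{\bar s_c\ge1\}=0$. Given $\delta$, choose $\sigma\in(s_0,1)$ such that $\psi(\delta)[S(\sigma)-S(s_0)]$ exceeds the right side of \eqref{main2}. Then choose $\eta$, and after it $\varepsilon$, so small that $\psi(\delta)[S(\sigma e^{-\eta})-S(s_0)]$ exceeds the right side of \eqref{main1}. Now \eqref{main1} excludes $\Pr\{\bar s_c\ge\sigma\}\ge\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{appB}
\begin{proof}
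When $c$ is fixed, write $V=V^*(\cdot,c)$. Let $\Gs_c$ be the set of states with $V<\infty$ from which \emph{all} optimal trajectories are strictly safe, and define
\[
\D_c=\{x\in\Gs_c:V\text{ is smooth near }x\}.
\]

\emph{Step 1: Compactness.}
Let $(y_j,c_j)\to(x,c)$, and take controls from $y_j$ whose costs at level $c_j$ are bounded. A trajectory of finite cost stays in $\K_{c_j}$, since $\cL_{c_j}=\infty$ on the open complement. The controls $v_j$ are bounded in $L^2$, so the trajectories are uniformly bounded and equicontinuous. Along a subsequence, the trajectories converge locally uniformly and the controls converge weakly in $L^2_{\rm loc}$. The limit solves \eqref{aux}, which is affine in the controls. The function $\cL_c(x)$ is jointly continuous with values in $[0,\infty]$, and the control costs are convex. By Fatou's lemma and weak lower semicontinuity, the cost of the limit is at most the lower limit of the costs. Thus $V^*$ is jointly lower semicontinuous, and optimal controls exist wherever $V^*<\infty$.

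A trajectory of finite cost is square integrable and uniformly continuous, so it tends to the origin.

\emph{Step 2: A neighborhood of the origin.}
The quadratic part of $H_c$ at $(0,0)$ is the Hamiltonian of a linear-quadratic problem with positive definite weights and, by Assumption~\ref{a2}, a stabilizable pair. We use the following classical consequence \cite{lukes,schaft}. The equilibrium of the Hamiltonian system of $H_c$ is hyperbolic, and its local stable manifold is the graph of $\nabla V_0$. Here $V_0$ is smooth, $V_0(0)=0$, $\nabla V_0(0)=0$, $\nabla^2V_0(0)$ is positive definite, and $H_c(x,\nabla V_0)=0$.

Choose a closed ball $B\subset\X_c$ about the origin on which $V_0$ is comparable to $\|x\|^2$. Fix $0<a<\min_{\partial B}V_0$ and put $\Omega=\{x\in B:V_0(x)<a\}$. Every trajectory in $B$ satisfies $\dot V_0\ge-r_c$, with equality under \eqref{munu} with $\lambda=\nabla V_0$. This feedback keeps $\Omega$ invariant, converges exponentially, and has cost $V_0$. A finite-cost trajectory that stays in $\Omega$ costs at least $V_0(x(0))$. Any other one costs at least $a$ after its last visit to the complement of $\Omega$. Consequently,
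\[
V=V_0\text{ on }\Omega,\qquad\Omega=\{V<a\}\subseteq\D_c .
\]
It follows that $\A_c$ is open and that $V<\infty$ on $\A_c$, since a control that reaches $\Omega$ within $\X_c$ also does so from nearby states. Also, $\Gs_c\subseteq\A_c$.

Put $\Omega'=\{V\le a/2\}$, a compact neighborhood of the origin, and let $q_0>0$ be a lower bound for $\ell$ outside $\Omega'$. Along an optimal trajectory, $V$ decreases at rate $r_c\ge\ell$. Hence
\begin{equation}\label{entry}
x(t)\in\Omega'\quad\text{for all }t\ge V(x(0))/q_0 .
\end{equation}

\emph{Step 3: Finite slope implies strict safety.}
Suppose that $x\in\X_c$, $V(x)<\infty$, and, for some $C_1$ and all small $\eta>0$,
\begin{equation}\label{calm}
V^*(x,ce^\eta)\ge V^*(x,c)-C_1\eta .
\end{equation}
We show that $x\in\Gs_c$. Let $(x(\cdot),u,v)$ be optimal, and take $T$ such that $x(t)\in\Omega'$ for $t\ge T$.

We first prove that $v$ is essentially bounded on $[0,T]$. Let $b>0$ be such that $E=\{t\le T:\|v(t)\|>b\}$ has measure $|E|>0$. For small $\tau>0$, keep $u$ and replace $v$ by
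\[
v_\tau=v-\frac{\tau}{|E|}\,\frac{v}{\|v\|}\,\mathbf 1_E .
\]
Then $\|v_\tau-v\|_{L^1}=\tau$ and
\[
\int_0^T\|v_\tau\|^2dt\le\int_0^T\|v\|^2dt-2b\tau+\tau^2/|E| .
\]
The constants below do not depend on $b$. By Gronwall's inequality, the new trajectory satisfies $\|x_\tau(t)-x(t)\|\le C\tau$ on $[0,T]$. When $h_i(x(t))\ge c/2$, this gives $h_i(x_\tau(t))\le e^{\eta}h_i(x(t))$ with $\eta=C_2\tau$ for a suitable $C_2>0$. Thus $S(h_i(x_\tau)/(ce^\eta))\le S(h_i(x)/c)$. When $h_i(x(t))<c/2$, the last inequality holds up to an error $C\tau$, because $S$ is Lipschitz on $[0,3/4]$. Since $\ell$ and $\kappa_i$ are smooth and $\kappa_i\ge\kappa$,
\[
\cL_{ce^\eta}(x_\tau(t))\le(1+C\tau)\cL_c(x(t))+C\tau .
\]
Moreover, $V^*(x_\tau(T),ce^\eta)\le V_0(x_\tau(T))\le V_0(x(T))+C\tau$. Adding these bounds,
\[
V^*(x,ce^{C_2\tau})\le V^*(x,c)+C\tau-2\rho b\tau+\rho\tau^2/|E| .
\]
Compare with \eqref{calm} and let $\tau\downarrow0$. This gives $2\rho b\le C+C_1C_2$, so $v$ is essentially bounded.

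Hence all $h_i(x(t))$ are $M$-Lipschitz on $[0,T]$ for some $M$. If the trajectory is not strictly safe, it reaches $h=c$ before time $T$. Lemma~\ref{lem} with $\sigma=1$ then gives
\[
\frac{V^*(x,c)-V^*(x,ce^\eta)}{\eta}\ge\frac{\kappa c}{2M}\big[S(e^{-\eta})-S(s_0)\big].
\]
The right side tends to infinity as $\eta\downarrow0$, contrary to \eqref{calm}.

\emph{Step 4: $\A_c\setminus\Gs_c$ is null for almost every $c$.}
Consider the set of pairs $(x,c)$ with $V^*(x,c)<\infty$ and
\[
\limsup_{j\to\infty}j\big[V^*(x,c)-V^*(x,ce^{1/j})\big]=\infty .
\]
It is a Borel set by Step~1. For fixed $x$ its section is null, because $V^*(x,\cdot)$ is monotone. By Fubini's theorem, its section for fixed $c$ is null for almost every $c$. At a point of $\A_c$ outside that section, monotonicity in $\eta$ gives \eqref{calm}, and Step~3 applies.

If $\bar k=0$ and $S$ is not integrable, \eqref{height} shows directly that $\Gs_c=\A_c$ for every $c$. In the remaining steps $c$ is arbitrary.

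\emph{Step 5: $\Gs_c$ is open and $V$ is locally semiconcave on it.}
Let $x\in\Gs_c$. Apply an optimal control of $x$ from nearby states, up to a time at which the trajectory from $x$ is in $\Omega$. This shows that $\limsup_{y\to x}V(y)\le V(x)$. By \eqref{entry}, there is a time $T>0$ from which on all optimal trajectories that start near $x$ lie in $\Omega'$. Step~1 also gives the following property.
\begin{itemize}
\item[(P)] If $y_j\to x$, any optimal trajectories from $y_j$ have a subsequence that converges uniformly on $[0,T]$ to an optimal trajectory from $x$.
\end{itemize}
Every such limit is strictly safe. Hence there are $c'<c$ and an open ball $O$ about $x$ such that all optimal trajectories from $O$ stay in $\K_{c'}$. In particular, $O\subseteq\Gs_c$. So $\Gs_c$ and $\D_c$ are open.

Take $y\in O$ and an optimal control $(u,v)$ from $y$. Let $\varphi(y')$ be the cost of applying this control on $[0,T]$ from $y'$, plus $V_0$ at the endpoint. The trajectory from $y$ lies in the compact set $\K_{c'}\subset\X_c$ and ends in $\Omega'\subset\Omega$, and $\|v\|_{L^1(0,T)}$ is bounded uniformly in $y$. By Gronwall's inequality, $\varphi$ is smooth on a ball about $y$, with radius and Hessian bound independent of $y$ and of the optimal control. Moreover, $V\le\varphi$ with equality at $y$. After shrinking $O$ and putting $\lambda_y=\nabla\varphi(y)$, we obtain
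\begin{equation}\label{upper}
V(y')\le V(y)+\lambda_y^\top(y'-y)+C\|y'-y\|^2
\end{equation}
for all $y,y'\in O$. Thus $V-C\|\cdot\|^2$ is concave on $O$.

\emph{Step 6: Optimal trajectories are extremals.}
Along the optimal trajectory just considered, let $\lambda(\cdot)$ solve
\[
-\dot\lambda=\nabla\cL_c+\Big(\frac{\partial(f+gu+\bar kv)}{\partial x}\Big)^{\!\top}\lambda,\quad\lambda(T)=\nabla V_0(x(T)).
\]
Then $\lambda(0)=\nabla\varphi(y)=\lambda_y$. The control minimizes the cost on $[0,T]$ with terminal cost $V_0$, and no state constraint is active. Vary it toward another admissible control $(u',v')$ and use convexity of the control costs. This gives
\begin{multline*}
\int_0^T\big[\cW(u')-\cW(u)+\rho\|v'\|^2-\rho\|v\|^2\\
+\lambda^\top g(u'-u)+\lambda^\top\bar k(v'-v)\big]dt\ge0 .
\end{multline*}
So \eqref{munu} holds almost everywhere, and $(x,\lambda)$ solves the Hamiltonian system of $H_c$.

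Let $(X(z),\Lambda(z))$ be obtained by following this Hamiltonian flow backward for time $T$ from $(z,\nabla V_0(z))$. This map is defined on an open subset of $\Omega$. It is a smooth immersion, being a graph map followed by a diffeomorphism. If an optimal trajectory from $y\in O$ has $x(T)=z$, then
\begin{equation}\label{char}
X(z)=y,\qquad\Lambda(z)=\lambda_y,\qquad H_c(y,\lambda_y)=0,
\end{equation}
where the last identity is conservation of $H_c$.

\emph{Step 7: One lower support gives smoothness.}
Suppose that $x\in\Gs_c$ and that, for some vector $\lambda_*$ and all $y$ near $x$,
\begin{equation}\label{lower}
V(y)\ge V(x)+\lambda_*^\top(y-x)-C\|y-x\|^2 .
\end{equation}
We show that $x\in\D_c$. Comparison with \eqref{upper} shows that every optimal trajectory from $x$ has initial costate $\lambda_*$. By Step~6 on $[0,T]$ and Step~2 afterwards, the optimal control from $x$ is unique. Let $z_*$ be the state it reaches at time $T$. For each $y$ near $x$, select an optimal trajectory, with state $z_y$ at time $T$ and initial costate $\lambda_y$. By (P), $z_y\to z_*$ as $y\to x$.

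Put $\delta=\|y-x\|$ and let $e$ be a unit vector. Apply \eqref{lower} once and \eqref{upper} twice:
\begin{align*}
&V(x)+\lambda_*^\top(y-x)+\delta\lambda_*^\top e-4C\delta^2\\
&\quad\le V(y+\delta e)\le V(y)+\delta\lambda_y^\top e+C\delta^2\\
&\quad\le V(x)+\lambda_*^\top(y-x)+\delta\lambda_y^\top e+2C\delta^2 .
\end{align*}
Hence $\|\lambda_y-\lambda_*\|\le6C\delta$. Since $(X,\Lambda)$ is an immersion and $z_y\to z_*$, \eqref{char} yields $\|z_y-z_*\|=O(\delta)$. Taylor's formula now gives
\[
y-x=\frac{\partial X}{\partial z}(z_*)\,(z_y-z_*)+O(\delta^2).
\]
If this Jacobian were singular, choosing $y-x$ orthogonal to its range would give $\delta=O(\delta^2)$. So $X$ has a smooth local inverse, and $\lambda_y=\Lambda(X^{-1}(y))$ is smooth near $x$. Finally, \eqref{upper}, used once as written and once with $y$ and $y'$ exchanged, shows that $\nabla V(y)=\lambda_y$. Thus $x\in\D_c$.

\emph{Step 8: Conclusion.}
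Alexandrov's theorem states that a semiconcave function has a second-order Taylor expansion at almost every point \cite[Thm.~2.3.1]{cs}. By Step~5, \eqref{lower} therefore holds almost everywhere in $\Gs_c$, and Step~7 shows that $\Gs_c\setminus\D_c$ is null. With Step~4, this proves (iii).

Every point of $\D_c$ satisfies \eqref{lower}. So it has a unique optimal control, with initial costate $\nabla V$, and \eqref{char} proves (i).

It remains to prove invariance. Let $x\in\D_c$, let $x(\cdot)$ be its optimal trajectory, and fix $t>0$. Appending any optimal control of $x(t)$ to the initial segment gives an optimal control of $x$. By uniqueness, the only optimal trajectory from $x(t)$ is the tail of $x(\cdot)$. Hence $x(t)\in\Gs_c$.

For $y$ near $x$, let $\Psi(y)$ and $I(y)$ be the state reached and the cost incurred by time $t$ under the optimal control of $x$. Then $I$ is smooth, $\Psi$ is a local diffeomorphism, and
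\[
V(\Psi(y))\ge V(y)-I(y),
\]
with equality at $y=x$. The right side is smooth, so \eqref{lower} holds at $x(t)$. By Step~7, $x(t)\in\D_c$. Applying Step~6 from each $x(t)$ shows that the optimal control has a continuous representative, given by \eqref{feedback}. The closed-loop vector field is smooth on $\D_c$, so its solutions are unique. Convergence and exponential stability follow from Steps~1 and~2. This proves (ii).
\end{proof}

\section{Proofs of Corollaries \ref{cor1} and \ref{cor2}}\label{appC}
We keep the notation of Appendix~\ref{appB}.
\begin{proof}[Proof of Corollary~\ref{cor1}]
The function $V$ is convex and is finite on the open set $\A_c$. Hence it is locally Lipschitz there and satisfies \eqref{lower} at every point of $\A_c$. Multiplying a trajectory and its controls by $e^{-\eta}$ gives another admissible trajectory and does not increase $\ell$ or the control costs. Convexity also gives $h_i(e^{-\eta}x)/c\le h_i(x)/(ce^\eta)$. Therefore, for $x\in\A_c$ and small $\eta>0$,
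\[
V^*(x,ce^\eta)\ge V^*(e^{-\eta}x,c)\ge V^*(x,c)-C\eta .
\]
This is \eqref{calm}, so Steps~3 and~7 give $x\in\D_c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
By \eqref{entry}, all optimal trajectories from $K$ lie in $\Omega'$ at a common time $T$. Their union over $[0,T]$, together with $\{V\le3a/4\}$, is a compact subset of $\D_c$. Let $K'\subset\D_c$ be a compact neighborhood of this set. Take a smooth function on $\R^n$ that agrees with $V$ near $K'$. Approximate it by a polynomial in the $C^2$ norm on a ball containing $K'$, and delete the constant and linear terms. For any $\varepsilon>0$, this gives $N$ and $W^*$ with
\[
\|\nabla\Phi(x)^\top W^*-\nabla V(x)\|\le\varepsilon\|x\|\quad\text{on }K'.
\]
On $K'$, $\mu$ is Lipschitz in $\lambda$ and $\|\nabla\Phi(x)\|=O(\|x\|)$. So, for $\delta$ small enough, the right side of \eqref{plant}, \eqref{critic} differs from the optimal vector field by at most $C\varepsilon\|x\|$ on $K'$, with $C$ independent of $\varepsilon$.

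For small $\varepsilon$, Gronwall's inequality keeps the solution in $K'$ up to time $T$ and gives $V(x(T))<3a/4$. On $\{V\le3a/4\}$ we have $\dot V\le-(q-C\varepsilon)\|x\|^2$, and $V$ is comparable to $\|x\|^2$. This set is therefore invariant, and the convergence is exponential.
\end{proof}

\begin{thebibliography}{99}
\bibitem{abu} M. Abu-Khalaf and F. L. Lewis, ``Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach,'' \emph{Automatica}, vol. 41, pp. 779--791, 2005.
\bibitem{li} C. Li, Q. Liu, Z. Zhou, M. Buss, and F. Liu, ``Off-policy risk-sensitive reinforcement learning based constrained robust optimal control,'' arXiv:2006.05681, 2020.
\bibitem{marvi} Z. Marvi and B. Kiumarsi, ``Safe reinforcement learning: A control barrier function optimization approach,'' \emph{Int. J. Robust Nonlinear Control}, vol. 31, pp. 1923--1940, 2021.
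\bibitem{cohen20} M. H. Cohen and C. Belta, ``Approximate optimal control for safety-critical systems with control barrier functions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020.
\bibitem{mahmud} S. M. N. Mahmud, K. Hareland, S. A. Nivison, Z. I. Bell, and R. Kamalapurkar, ``A safety aware model-based reinforcement learning framework for systems with uncertainties,'' in \emph{Proc. American Control Conf.}, 2021.
\bibitem{cohen23} M. H. Cohen and C. Belta, ``Safe exploration in model-based reinforcement learning using control barrier functions,'' \emph{Automatica}, vol. 147, 2023, arXiv:2104.08171.
\bibitem{massiani} P.-F. Massiani, S. Heim, F. Solowjow, and S. Trimpe, ``Safe value functions,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023, arXiv:2105.12204.
\bibitem{meng} Y. Meng and J. Liu, ``Characterization of safe stabilization and control Lyapunov-barrier functions via Zubov equation formulation,'' arXiv:2604.00941, 2026.
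\bibitem{malisani} P. Malisani, ``Interior point methods in optimal control,'' arXiv:2309.01425, 2023.
\bibitem{clarke} F. H. Clarke, ``A new approach to Lagrange multipliers,'' \emph{Math. Oper. Res.}, vol. 1, pp. 165--174, 1976.
\bibitem{struwe} M. Struwe, ``The existence of surfaces of constant mean curvature with free boundaries,'' \emph{Acta Math.}, vol. 160, pp. 19--64, 1988.
\bibitem{lukes} D. L. Lukes, ``Optimal regulation of nonlinear dynamical systems,'' \emph{SIAM J. Control}, vol. 7, pp. 75--100, 1969.
\bibitem{schaft} A. J. van der Schaft, ``On a state space approach to nonlinear $H_\infty$ control,'' \emph{Syst. Control Lett.}, vol. 16, pp. 1--8, 1991.
\bibitem{cs} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{cf} P. Cannarsa and H. Frankowska, ``From pointwise to local regularity for solutions of Hamilton-Jacobi equations,'' \emph{Calc. Var. Partial Differ. Equ.}, vol. 49, pp. 1061--1074, 2014.
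\bibitem{bb} D. Barilari and F. Boarotto, ``On the set of points of smoothness for the value function of affine optimal control problems,'' arXiv:1610.07556, 2016.
\bibitem{kv} K. Kunisch and D. V\'asquez-Varas, ``Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions,'' arXiv:2312.11981, 2023.
\bibitem{lin} F. Lin and R. D. Brandt, ``An optimal control approach to robust control of robot manipulators,'' \emph{IEEE Trans. Robot. Autom.}, vol. 14, pp. 69--77, 1998.
\end{thebibliography}
\end{document}
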